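\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ii}{^{(i)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the Exact Complexity of Parallel Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the parallel coordinate descent method (PCDM) of Richt\'arik and Tak\'a\v{c} runs on each individual convex composite problem. For every uniform sampling and every valid choice of stepsizes, the expected decrease of the objective after $t$ passes over the variables equals that of the subgradient flow at time $t$, up to a factor $1\pm O(t^{-1/2})$ with absolute constants. This gives two-sided iteration bounds on every instance, and shows that the parallelization speedup suggested by worst-case bounds is the true one. We also prove that the monotonicity test of the original method, which Tappenden, Tak\'a\v{c} and Richt\'arik showed to be unnecessary, is harmful. For a given initial distance and initial gap, it raises the worst-case number of passes from $O(1/\epsilon)$ to $\Theta(1/\epsilon^{\sqrt2})$.
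\end{abstract}

\section{Introduction}

When a problem has so many variables that full gradient steps are too expensive, a natural remedy is to update a few randomly chosen blocks at a time, each on its own processor. The standard algorithm of this kind is the parallel coordinate descent method (PCDM) \cite{RT16}. It applies to
\begin{equation}\label{eq:P}
\min_{x\in\R^N}F(x)=f(x)+\Psi(x),
\end{equation}
where $f$ is smooth and convex and $\Psi$ is convex and block separable.

The stepsizes of PCDM come from the parameter $v$ of an Expected Separable Overapproximation (ESO) of $f$. If each block is updated with probability $\alpha$, then $k$ iterations amount to $\alpha k$ \emph{passes} over the variables. Let $\xi_k=F(x_k)-F_*$ and $r_0=\|x_0-x_*\|_v$. Tappenden, Tak\'a\v{c} and Richt\'arik \cite{TTR} proved that
\begin{equation}\label{eq:TTR}
\E[\xi_k]\le\frac{r_0^2/2+\xi_0}{1+\alpha k}.
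\end{equation}
Their proof needs neither a bounded levelset nor the \emph{monotonicity test} of \cite{RT16}, which discards any step that increases $F$.

Bounds such as \eqref{eq:TTR} are routinely used to choose the number of processors, the sampling and the ESO. However, a ratio of two upper bounds says nothing about the ratio of running times on a given problem. Nor does \eqref{eq:TTR} tell us what happens if the test is kept. This paper addresses both questions.

\subsection{Brief literature review}

Serial randomized coordinate descent was analyzed in \cite{Nes12,RT14} in terms of the radius of the initial levelset, and Lu and Xiao \cite{LX} replaced this radius by the initial distance. Parallel updates were studied in \cite{Shotgun}, and then in general through the ESO in \cite{RT16}. For $\tau$ processors and a function that is partially separable of degree $\omega$, the bounds of \cite{RT16} suggest the speedup
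\begin{equation}\label{eq:speedup}
\frac{\tau}{\beta},\qquad \beta=1+\frac{(\omega-1)(\tau-1)}{\max\{1,n-1\}},
\end{equation}
where $n$ is the number of blocks. Experiments agree closely with such predictions \cite{RT16,TTR}.

Later work covers nonuniform samplings \cite{QR}, as well as convergence of the iterates and $o(1/k)$ rates \cite{SV}. Lower bounds, such as those for asynchronous methods in \cite{CCT}, concern specially designed functions. For quadratic objectives the mean iterate obeys a linear recursion \cite{GR}, but we know of no two-sided description of PCDM on an arbitrary instance of \eqref{eq:P}.

Comparing a random iteration with a differential equation is the classical ODE method \cite{KY,BHS}. It typically works on bounded time intervals with stepsizes tending to zero, whereas PCDM takes full steps. The closest precedent for our argument is deterministic. Nochetto, Savar\'e and Verdi \cite{NSV} bound the error of the implicit Euler scheme, uniformly in time, by adding the variational inequalities of the scheme and of the flow. We combine this device with the one-step inequality of \cite{LX,TTR}.

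\subsection{Summary of contributions}

\begin{enumerate}
\item \textbf{The complexity of PCDM on every instance.} We bound the progress and the running time of PCDM from both sides by those of the subgradient flow (Theorems \ref{thm:main} and \ref{thm:all}). The errors in Theorem \ref{thm:main} do not depend on the dimension, the sampling, the levelset or the distance to a solution.
\item \textbf{Exact speedup.} The factor \eqref{eq:speedup} is the actual speedup on an individual problem, once the number of passes is large (Corollary \ref{cor:speedup}).
\item \textbf{The exact price of monotonicity.} With the test, the worst-case rate in terms of $r_0$ and $\xi_0$ is $(\alpha k)^{-1/\sqrt2}$. We prove matching upper and lower bounds (Theorem \ref{thm:test}). Shortening the steps by a constant factor changes the exponent, but never restores \eqref{eq:TTR}.
\end{enumerate}

\begin{table}[h]\centering
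\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
 & Previously & This paper\\\hline
PCDM, upper bound & $(r_0^2/2+\xi_0)/\epsilon$ \cite{TTR} & $T(\epsilon-\eta)+\xi_0/\eta$\\\hline
PCDM, lower bound on every instance & none & $T(\epsilon+\eta)-\xi_0/\eta$\\\hline
With the test, worst case for $r_0,\xi_0\le1$ & needs the levelset \cite{RT16} & $\Theta(\epsilon^{-\sqrt2})$\\\hline
\end{tabular}
\caption{Passes needed for accuracy $\epsilon$, in expectation. Here $T(\epsilon)$ is the time that the flow needs on the same instance, and $\eta\in(0,\epsilon)$ is arbitrary.}
\end{table}

\subsection{Paper outline}

Section \ref{sec:not} fixes the notation. Section \ref{sec:alg} states the algorithm and the main result, which is proved in Section \ref{sec:proof}. Section \ref{sec:test} treats the monotonicity test. Section \ref{sec:disc} discusses sharpness and limitations.

\section{Notation and assumptions}\label{sec:not}

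\subsection{Block structure}

A vector $x\in\R^N$ consists of blocks $x\ii\in\R^{N_i}$, $i=1,\dots,n$. Block $i$ carries the norm $\|u\|_{(i)}^2=\ip{B_iu}{u}$, where $B_i$ is symmetric positive definite. For $v\in\R^n_{++}$ let
\[
\ip{x}{y}_v=\sum_i v_i\ip{B_ix\ii}{y\ii},\qquad \|x\|_v^2=\ip{x}{x}_v.
\]
We write $\nabla_if$ for block $i$ of the gradient, and $x_{[S]}$ for $x$ with all blocks outside $S$ set to zero.

\subsection{Assumptions}

The function $f$ is convex and differentiable, and $\Psi(x)=\sum_i\Psi_i(x\ii)$ with each $\Psi_i$ proper, closed and convex. We assume $F_*=\inf F>-\infty$ and $x_0\in\dom F$. A minimizer $x_*$ need exist only where it is mentioned.

A \emph{uniform sampling} is a random set $\hat S\subseteq\{1,\dots,n\}$ with $\Prob(i\in\hat S)=\alpha>0$ for all $i$.

\begin{assumption}[ESO with parameter $v$ \cite{RT16}]
The sampling $\hat S$ is uniform, and for all $x,h\in\R^N$,
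\begin{equation}\label{eq:ESO}
\E[f(x+h_{[\hat S]})]\le f(x)+\alpha\Big(\ip{\nabla f(x)}{h}+\tfrac12\|h\|_v^2\Big).
\end{equation}
\end{assumption}

\subsection{The subgradient flow}

Let $\partial_vF$ be the subdifferential with respect to $\ip{\cdot}{\cdot}_v$. We use the following classical facts \cite[Chapter III]{Brezis}. There is a unique locally absolutely continuous curve $X:[0,\infty)\to\dom F$ with $X(0)=x_0$ and $\dot X(t)\in-\partial_vF(X(t))$ for almost every $t$. The function $t\mapsto F(X(t))$ is continuous, nonincreasing and convex.

For $y\in\dom F$, the subgradient inequality gives $\frac{d}{dt}\frac12\|X(t)-y\|_v^2\le F(y)-F(X(t))$. Integrating, we obtain for all $s,t\ge0$
\begin{equation}\label{eq:EVI}
\tfrac12\|X(t+s)-y\|_v^2\le\tfrac12\|X(t)-y\|_v^2+s\big(F(y)-F(X(t+s))\big).
\end{equation}
In particular $F(X(t))\to F_*$, so that
\[
T(\epsilon)=\min\{t\ge0: F(X(t))-F_*\le\epsilon\}
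\]
is finite for every $\epsilon>0$.

\section{Parallel coordinate descent method}\label{sec:alg}

By PCDM we mean Algorithm \ref{alg} \emph{without} its optional step. That step is used only in Section \ref{sec:test}.

\begin{algorithm}[H]
\caption{PCDM \cite{RT16}}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State draw an independent copy $S_k$ of $\hat S$
\State for $i\in S_k$, let $h(x_k)\ii=\arg\min_u\big\{\ip{\nabla_if(x_k)}{u}+\frac{v_i}2\|u\|_{(i)}^2+\Psi_i(x_k\ii+u)\big\}$
\State $x_{k+1}\gets x_k+h(x_k)_{[S_k]}$
\State (optional \emph{monotonicity test}) if $F(x_{k+1})>F(x_k)$, then $x_{k+1}\gets x_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of PCDM}

Let $K(\epsilon)=\min\{k:\xi_k\le\epsilon\}$ be the random number of iterations needed to reach accuracy $\epsilon$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\{x_k\}$ be generated by PCDM, and let $X$ be the flow from the same starting point.
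\begin{itemize}
\item[(i)] If $t=\alpha k>1$, then
\[
\frac{\sqrt t-1}{\sqrt t+1}\big(F(x_0)-F(X(t))\big)\le F(x_0)-\E[F(x_k)]\le\frac{\sqrt t+1}{\sqrt t-1}\big(F(x_0)-F(X(t))\big).
\]
\item[(ii)] If $0<\eta<\epsilon$, then
\[
\E\Big[\dist\big(\alpha K(\epsilon),\,[T(\epsilon+\eta),T(\epsilon-\eta)]\big)\Big]\le\frac{\xi_0}{\eta}.
\]
\item[(iii)] For $\rho\in(0,1)$, with probability at least $1-\rho$ we have $\sup_{k\ge0}\|x_k-X(\alpha k)\|_v^2\le2\xi_0/\rho$.
\end{itemize}
\end{theorem}

If $\epsilon$ and $\eta$ are fixed fractions of $\xi_0$, the error in (ii) is a bounded number of passes, however ill-conditioned the problem is. The theorem can also be applied afresh from any iterate, which extends it to all accuracies. For the given function $F$, let $\bar T(\epsilon)$ and $\bar K(\epsilon)$ be the suprema of $T(\epsilon)$ and $\E[K(\epsilon)]$ over all starting points with gap at most $\xi_0$.

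\begin{theorem}\label{thm:all}
\begin{itemize}
\item[(i)] For $0<\epsilon<\xi_0$ and $m=\lceil\log_2(\xi_0/\epsilon)\rceil$,
\[
\alpha\bar K(\epsilon)\le m\big(\bar T(2\epsilon/3)+6\big),\qquad \bar T(\epsilon)\le m\big(\alpha\bar K(2\epsilon/3)+6\big).
\]
\item[(ii)] Let $a,C>0$. As $\epsilon\to0$, we have $\alpha\bar K(\epsilon)\sim C\epsilon^{-a}$ if and only if $\bar T(\epsilon)\sim C\epsilon^{-a}$.
\end{itemize}
\end{theorem}

\subsection{Parallelization speedup}

Suppose that two versions of PCDM, indexed by $j=1,2$, are applied to the same problem from the same point. Let their samplings have probabilities $\alpha_j$, and let their ESO parameters be $\beta_jw$ for a common vector $w$.

\begin{corollary}\label{cor:speedup}
If $\alpha_1k_1/\beta_1=\alpha_2k_2/\beta_2$ and $\alpha_1k_1,\alpha_2k_2\ge t>1$, then the expected decreases after $k_1$ and $k_2$ iterations agree within a factor $\big(\frac{\sqrt t+1}{\sqrt t-1}\big)^2$. If $\bar K_1(\epsilon)\sim C\epsilon^{-a}$ for some $a,C>0$, then
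\[
\lim_{\epsilon\to0}\frac{\bar K_1(\epsilon)}{\bar K_2(\epsilon)}=\frac{\alpha_2/\beta_2}{\alpha_1/\beta_1}.
\]
\end{corollary}

\begin{proof}
The flow for $\beta w$ at time $t$ is the flow for $w$ at time $t/\beta$. Apply Theorems \ref{thm:main}(i) and \ref{thm:all}(ii) to each version.
\end{proof}

For the serial method and the $\tau$-nice sampling of \cite{RT16} (a uniformly random set of $\tau$ blocks), this ratio is \eqref{eq:speedup}.

\section{Proof of the main result}\label{sec:proof}

\subsection{Main technical lemmas}

Fix $x\in\dom F$, write $h=h(x)$, and define
\begin{align*}
\delta_i&=\Psi_i(x\ii)-\Psi_i(x\ii+h\ii)-\ip{\nabla_if(x)}{h\ii}-v_i\|h\ii\|_{(i)}^2,\qquad \delta=\textstyle\sum_i\delta_i,\\
D(S)&=f(x+h_{[S]})-f(x)-\ip{\nabla f(x)}{h_{[S]}}\ge0.
\end{align*}
Directly from these definitions,
\begin{equation}\label{eq:id}
F(x+h_{[S]})=F(x)-\sum_{i\in S}\delta_i-\|h_{[S]}\|_v^2+D(S).
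\end{equation}
Inequality \eqref{eq:step} below is from \cite{TTR}, and extends a serial result of \cite{LX}. We include the proof because its ingredients are needed later.

\begin{lemma}
We have $\delta_i\ge0$. For $y\in\dom F$ and $x_+=x+h_{[\hat S]}$,
\begin{align}
\ip{h}{x-y}_v&\le F(y)-F(x)+\delta,\label{eq:sub}\\
\E\big[F(x_+)+\tfrac12\|x_+-y\|_v^2\big]&\le F(x)+\tfrac12\|x-y\|_v^2-\alpha\big(F(x)-F(y)\big).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Optimality of $h\ii$ means that $-\nabla_if(x)-v_iB_ih\ii\in\partial\Psi_i(x\ii+h\ii)$. The subgradient inequality can be written as
\[
\Psi_i(y\ii)\ge\Psi_i(x\ii)-\delta_i-\ip{\nabla_if(x)+v_iB_ih\ii}{y\ii-x\ii}.
\]
Taking $y=x$ gives $\delta_i\ge0$. Summing over $i$ and using the convexity of $f$ gives \eqref{eq:sub}.

By \eqref{eq:ESO} and \eqref{eq:id}, $\E[F(x_+)]\le F(x)-\alpha(\delta+\frac12\|h\|_v^2)$. Also,
\[
\E\big[\tfrac12\|x_+-y\|_v^2\big]=\tfrac12\|x-y\|_v^2+\alpha\big(\ip{h}{x-y}_v+\tfrac12\|h\|_v^2\big).
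\]
Adding these two relations and using \eqref{eq:sub} proves \eqref{eq:step}.
\end{proof}

The choice $y=x$ in \eqref{eq:step} shows that $\E[F(x_k)]$ is nonincreasing, and the choice $y=x_*$ leads to \eqref{eq:TTR}. We instead let $y$ travel along the flow and stop at a prescribed time.

\begin{lemma}\label{lem:mart}
Let $T\in[0,\infty]$ and $Y_k=X(\min\{\alpha k,T\})$. Let $w_k$ be the length of $[\alpha k,\alpha(k+1)]\setminus[0,T]$. Then
\[
\Phi_k=\tfrac12\|x_k-Y_k\|_v^2+\xi_k+\sum_{j<k}w_j\big(F(x_j)-F(Y_{j+1})\big)
\]
is a supermartingale with $\Phi_0=\xi_0$.
\end{lemma}

\begin{proof}
Each $x_k$ takes finitely many values, so $\Phi_k$ is integrable. By \eqref{eq:step} with $y=Y_{k+1}$,
\[
\E\big[\tfrac12\|x_{k+1}-Y_{k+1}\|_v^2+\xi_{k+1}\,\big|\,x_0,\dots,x_k\big]\le\tfrac12\|x_k-Y_{k+1}\|_v^2+\xi_k-\alpha\big(F(x_k)-F(Y_{k+1})\big).
\]
The flow goes from $Y_k$ to $Y_{k+1}$ in time $\alpha-w_k$, so \eqref{eq:EVI} with $y=x_k$ gives
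\[
\tfrac12\|x_k-Y_{k+1}\|_v^2\le\tfrac12\|x_k-Y_k\|_v^2+(\alpha-w_k)\big(F(x_k)-F(Y_{k+1})\big).
\]
Substitute the second inequality into the first.
\end{proof}

Note that $\sum_{j<k}w_j=(\alpha k-T)_+$, and that $Y_{j+1}=X(T)$ whenever $w_j>0$.

\subsection{Proof of Theorem \ref{thm:main}}

For $T=\infty$ the supermartingale $\Phi_k$ is nonnegative, and the maximal inequality gives (iii).

For (i), let $\Delta=F(x_0)-\E[F(x_k)]$, $P(u)=F(x_0)-F(X(u))$ and $s=\sqrt t$. The function $P$ is concave with $P(0)=0$, so
\begin{equation}\label{eq:concave}
P(t+s)\le(1+1/s)P(t),\qquad P(t-s)\ge(1-1/s)P(t).
\end{equation}
Lemma \ref{lem:mart} with $T=\infty$ gives $\E[\frac12\|x_k-X(t)\|_v^2]\le\Delta$. Taking expectations in \eqref{eq:EVI} with $y=x_k$, we obtain
\[
s\big(\Delta-P(t+s)\big)\le\Delta.
\]
Next apply Lemma \ref{lem:mart} with $T=t-s$. The weights $w_j$, $j<k$, sum to $s$, and $\E[F(x_j)]\ge\E[F(x_k)]$. Hence
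\[
s\big(P(t-s)-\Delta\big)\le\Delta.
\]
Together with \eqref{eq:concave}, the last two displays give (i).

For (ii), take $T=T(\epsilon-\eta)$ and write $K=K(\epsilon)$. If $j<K$ and $w_j>0$, then $F(x_j)-F(Y_{j+1})\ge\eta$. Stopping $\Phi$ at $K_m=\min\{K,m\}$ therefore gives
\[
\E\big[\tfrac12\|x_{K_m}-Y_{K_m}\|_v^2+\eta(\alpha K_m-T)_+\big]\le\xi_0.
\]
Thus $K$ is almost surely finite, and by Fatou's lemma the same bound holds with $K$ in place of $K_m$.

On the event $\alpha K<T(\epsilon+\eta)$ we have $Y_K=X(\alpha K)$, and the gap of the flow at time $T(\epsilon+\eta)$ is exactly $\epsilon+\eta$. So \eqref{eq:EVI} with $y=x_K$ yields
\[
\eta\big(T(\epsilon+\eta)-\alpha K\big)_+\le\tfrac12\|x_K-Y_K\|_v^2.
\]
Combining the last two displays proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:all}}

Let $A(s,\epsilon)$ and $B(s,\epsilon)$ be the suprema of $\alpha\E[K(\epsilon)]$ and $T(\epsilon)$ over starting points with gap at most $s$. Both are nondecreasing in $s$ and nonincreasing in $\epsilon$. By the Markov and semigroup properties, both satisfy the triangle inequality $A(s,\epsilon)\le A(s,s')+A(s',\epsilon)$. For $\theta\in(\frac12,1)$, Theorem \ref{thm:main}(ii) with $\eta=(1-\theta)\epsilon$ gives
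\[
A(s,\epsilon)\le B(s,\theta\epsilon)+\frac{s}{(1-\theta)\epsilon},\qquad B(s,\epsilon)\le A(s,\theta\epsilon)+\frac{s}{(1-\theta)\epsilon}.
\]
These properties are symmetric in $A$ and $B$, so it suffices to prove one direction of each claim.

Let $q>1$, and split the run at the levels $q^j\epsilon$. This gives
\begin{equation}\label{eq:levels}
A(\xi_0,\epsilon)\le\sum_{j\ge0:\;q^j\epsilon<\xi_0}\Big(B(\xi_0,\theta q^j\epsilon)+\frac{q}{1-\theta}\Big),
\end{equation}
and (i) follows with $q=2$ and $\theta=2/3$. If $q\epsilon\le\xi_0$ and $B(\xi_0,\cdot)$ is finite, we also have
\begin{equation}\label{eq:levels2}
A(\xi_0,\theta\epsilon)\ge B(q\epsilon,\epsilon)-\frac q{1-\theta}\ge B(\xi_0,\epsilon)-B(\xi_0,q\epsilon)-\frac q{1-\theta}.
\end{equation}
Suppose that $B(\xi_0,\epsilon)\sim C\epsilon^{-a}$. Then $\epsilon^aB(\xi_0,\epsilon)$ is bounded on $(0,\xi_0]$. By \eqref{eq:levels2}, and by dominated convergence in \eqref{eq:levels}, all limit points of $\epsilon^aA(\xi_0,\epsilon)$ lie between $C\theta^a(1-q^{-a})$ and $C\theta^{-a}/(1-q^{-a})$. Let $q\to\infty$ and $\theta\to1$.\qed

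\begin{remark}[Nonuniform samplings]
Let $p_i=\Prob(i\in\hat S)>0$, and assume the ESO of \cite{QR}, in which block $i$ on the right of \eqref{eq:ESO} is weighted by $p_i$ instead of $\alpha$. Put $\alpha=\min_ip_i$ and $w_i=\alpha v_i/p_i$. The expected decrease of $F$ is still at least $\alpha(\delta+\frac12\|h\|_v^2)$. The expected increase of $\frac12\|x-y\|_w^2$ is $\alpha(\ip{h}{x-y}_v+\frac12\|h\|_v^2)$. So \eqref{eq:step} holds in the norm $\|\cdot\|_w$. Theorems \ref{thm:main} and \ref{thm:all} use no other property of a step, and hence hold for the flow in that norm. To leading order, a sampling therefore matters only through the ratios $p_i/v_i$.
\end{remark}

\section{Complexity with the monotonicity test}\label{sec:test}

We now switch on the optional step of Algorithm \ref{alg}. To cover shortened steps as well, suppose that the algorithm uses $v$ while $f$ admits an ESO with parameter $\gamma v$, where $0<\gamma\le1$. Put
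\[
\kappa=(1-\gamma/2)^{-1/2}\in(1,\sqrt2\,].
\]
The usual choice $\gamma=1$ gives $\kappa=\sqrt2$.

\begin{theorem}\label{thm:test}
Consider PCDM with the monotonicity test.
\begin{itemize}
\item[(i)] On every instance with a minimizer $x_*$ and $\xi_0>0$,
\[
\E[\xi_k]\le\xi_0\Big(1+\frac{\alpha k\,\xi_0}{\kappa(r_0^2+6\xi_0)}\Big)^{-1/\kappa}.
\]
\item[(ii)] Let $r,\xi,t>0$ and $\theta\in(0,1)$. There is an instance with $\Psi\equiv0$, scalar blocks, a uniform sampling, an ESO with parameter $\gamma v$, $r_0\le r$ and $\xi_0\le\xi$, on which, with probability at least $\theta$,
\[
\xi_k\ge\theta\,\xi\Big(1+\frac{2t\,\xi}{(\kappa-1)r^2}\Big)^{-1/\kappa}\qquad\text{for all }k\le t/\alpha.
\]
\end{itemize}
\end{theorem}

For $r_0,\xi_0\le1$, the worst-case number of passes needed for $\E[\xi_k]\le\epsilon$ is thus $\Theta(\epsilon^{-\kappa})$. Without the test, \eqref{eq:TTR} gives $O(1/\epsilon)$ on the same instances. The difference arises because rejections make the accepted updates nonuniform, so the iterates can drift away from the solution.

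\subsection{The upper bound}

Fix an iterate $x$ with gap $\xi>0$, and let $r=\|x-x_*\|_v$. Let $x_+,\xi_+,r_+$ refer to the next iterate. Put $\Delta=\xi-\xi_+\in[0,\xi]$ and $\pi=\E[\Delta]/\alpha$. The test can only increase $\Delta$, so \eqref{eq:id} and the ESO give
\begin{equation}\label{eq:pi}
\pi\ge\delta+\|h\|_v^2/\kappa^2.
\end{equation}

\begin{lemma}\label{lem:W}
The quantity $W=(r^2+6\xi)\,\xi^{\kappa-1}$ is a supermartingale along the iterates.
\end{lemma}

\begin{proof}
If $\xi=0$, then $W$ stays zero, so let $\xi>0$. We first bound the bias caused by the test. Let $\lambda_i$ be the probability of rejection given that $i\in\hat S$. Then $\E[x_+-x]=\alpha d$, where $d\ii=(1-\lambda_i)h\ii$. By \eqref{eq:id}, rejection requires $D(\hat S)>\|h_{[\hat S]}\|_v^2$. Therefore
\[
\sum_i\lambda_iv_i\|h\ii\|_{(i)}^2\le\frac{\E[D(\hat S)]}{\alpha}\le(1-\kappa^{-2})\|h\|_v^2.
\]
By convexity, $(1-\lambda-1/\kappa)^2\le(1-1/\kappa)^2+\lambda(2/\kappa-1)$ for $\lambda\in[0,1]$. It follows that
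\[
\|d-h/\kappa\|_v^2\le\frac{2(\kappa-1)}{\kappa^3}\|h\|_v^2\le\frac{2(\kappa-1)}{\kappa}\pi.
\]

Define $a=r\sqrt{(\kappa-1)\pi/\xi}$, $b=\sqrt{2\xi/\kappa}$ and $c=\min\{\pi/\sqrt\xi,\sqrt\pi\}$. Writing $d=h/\kappa+(d-h/\kappa)$ and using \eqref{eq:sub} and \eqref{eq:pi}, we get
\begin{equation}\label{eq:r}
\frac{\E[r_+^2]-r^2}{\alpha}\le\frac2\kappa(\delta-\xi)+2r\|d-h/\kappa\|_v+\|h\|_v^2\le-b^2+2ab+2\pi.
\end{equation}

Next, $\E[\|x_+-x\|_v\Delta]$ is at most $\|h\|_v\,\alpha\pi$. By Cauchy--Schwarz it is also at most $(\alpha\|h\|_v^2)^{1/2}(\xi\alpha\pi)^{1/2}$. So it is at most $\alpha\kappa\pi\min\{\sqrt\pi,\sqrt\xi\}$. Since $r_+^2\ge r^2-2r\|x_+-x\|_v$ and $\kappa\sqrt{\kappa-1}\le1$,
\begin{equation}\label{eq:cross}
\frac{\kappa-1}{\xi}\E[r_+^2\Delta]\ge\alpha(a^2-2ac).
\end{equation}

Concavity gives $\xi_+^{\kappa-1}\le\xi^{\kappa-1}(1-(\kappa-1)\Delta/\xi)$. With \eqref{eq:r} and \eqref{eq:cross}, this yields
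\[
\xi^{1-\kappa}\,\E[r_+^2\xi_+^{\kappa-1}]-r^2\le\alpha\big(2ac-(a-b)^2+2\pi\big)\le\alpha(c^2+2bc+2\pi)\le6\alpha\pi,
\]
because $c^2\le\pi$ and $2bc\le2\sqrt2\,\pi$. Finally $\E[\xi_+^\kappa]\le\xi^{\kappa-1}(\xi-\alpha\pi)$, and six times this inequality cancels the term $6\alpha\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}(i)]
By \eqref{eq:sub} and \eqref{eq:pi}, $\xi\le\pi+\kappa r\sqrt\pi$. Hence $\xi^2\le\pi(\kappa^2r^2+2\xi)$, and so $\xi^{\kappa+1}\le\kappa^2\pi W$. Let $m_k=\E[\xi_k]$. Jensen's inequality, Cauchy--Schwarz and Lemma \ref{lem:W} give
\[
m_k^{\kappa+1}\le\big(\E[\xi_k^{(\kappa+1)/2}]\big)^2\le\kappa^2\,\E[\pi_k]\,\E[W_k]\le\frac{\kappa^2W_0}{\alpha}(m_k-m_{k+1}).
\]
By convexity of $u\mapsto u^{-\kappa}$, we obtain $m_{k+1}^{-\kappa}-m_k^{-\kappa}\ge\alpha/(\kappa W_0)$ as long as $m_{k+1}>0$. Sum over $k$.
\end{proof}

\subsection{The lower bound}

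We now prove Theorem \ref{thm:test}(ii). We first build a function $\phi$ on which it is very slow to move only those variables whose partial derivative is negative. As in Baillon's example \cite{Baillon}, its gradient keeps turning into new directions. We then replace each variable by many copies, and add a quadratic term that makes the test enforce this slow rule.

In this subsection $|\cdot|$ is the Euclidean norm, $e_z$ is a coordinate vector, and $g_-=\max\{-g,0\}$ componentwise.

\paragraph{Step 1: Parameters.}
Fix $p\in(1,\kappa)$ and $q>1$, and put
\[
t_0=\Big(\frac{1-q^{1-p}}{q^{p+1}-1}\Big)^{1/2},\quad t_j=t_0q^{pj},\quad \vartheta=t_0\,\frac{q^{p+1}-1}{q-1},\quad \gamma'=\frac{2q^2\vartheta^2}{1+\vartheta^2}.
\]
As $q\downarrow1$,
\begin{equation}\label{eq:limits}
t_0^2\to\frac{p-1}{p+1},\qquad \frac{\vartheta}{t_0}\to p+1,\qquad \gamma'\to2(1-p^{-2})<\gamma.
\end{equation}
Take $q$ close enough to $1$ that $\gamma'<\gamma$.

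Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_0$ by $\lambda x_0$ preserves the ESO and the outcome of every test. It multiplies gaps and squared distances by $\lambda^2$. We may therefore assume that $r^2=1+t_0^2$. Let $c=\xi/(\vartheta-t_0)$, and let $J$ be the least integer with $t_J>t_0+ct$.

\paragraph{Step 2: The slow function.}
Let $\Z=\{0,\dots,J+2\}$ and $Z=J+3$. We call $J+2$ the \emph{clock} index. Define positive numbers by $a_0=1$, $b_{J+1}^2=q^{-(p+1)J}$ and, for $1\le z\le J$,
\[
a_z^2=q^{(p-1)z}-q^{(p-1)(z-1)},\qquad b_z^2=q^{-(p+1)(z-1)}-q^{-(p+1)z}.
\]
Then $a_z=b_zt_z$ for $1\le z\le J$. For $0\le i\le j\le J$, the following sums telescope:
\begin{equation}\label{eq:sums}
\sum_{z=0}^ja_z^2=q^{(p-1)j},\qquad\sum_{z=j+1}^{J+1}b_z^2=q^{-(p+1)j},\qquad\sum_{z=i+1}^ja_zb_z=\vartheta(q^{-i}-q^{-j}).
\end{equation}
For $0\le j\le J$ and a small $\zeta>0$, define vectors in $\R^\Z$ by
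\[
G^j=\vartheta q^{-pj}\sum_{z=0}^ja_ze_z-\sum_{z=j+1}^{J+1}b_ze_z,\qquad g^j=G^j-(J+1-j)\,\zeta\,e_{J+2}.
\]
Let $y(u)$, $t_0\le u\le t_J$, be the path that starts at $(1,b_1t_0,\dots,b_{J+1}t_0,0)$ and has velocity $(g^j)_-$ on $[t_j,t_{j+1}]$. Then $|y(t_0)|=r$, $y_0(u)=1$, and $y_z(u)=b_z\min\{u,t_z\}$ for $1\le z\le J+1$. From \eqref{eq:sums}, for $i\le j$,
\begin{equation}\label{eq:gram}
\ip{G^i}{G^j}=(1+\vartheta^2)\,q^{-(p+1)j},\qquad \ip{G^i}{y(t_j)}=(\vartheta-t_0)\,q^{-j}.
\end{equation}
The function $\ip{g^0}{y(u)}$ is decreasing, and its clock term is $O(\zeta^2)$. We can therefore fix $\zeta$ so small that
\begin{equation}\label{eq:positive}
\ip{g^0}{y(u)}>(\vartheta-t_0)\,q^{-J-1}\qquad\text{for all }u\in[t_0,t_J].
\end{equation}

For $1\le j\le J$ let
\[
\sigma_j(y)=\ip{g^j-g^{j-1}}{y-y(t_j)}=\ip{G^j-G^{j-1}}{y}+\zeta\big(y_{J+2}-y_{J+2}(t_j)\big),
\]
where the second form uses \eqref{eq:gram}. We claim that
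\begin{equation}\label{eq:sign}
\sigma_j(y(u))<0\qquad\text{for }t_0\le u<t_j.
\end{equation}
Indeed, entry $z$ of $G^j-G^{j-1}$ is negative for $z<j$, positive for $z=j$ and zero for $z>j$. Also $y_z(u)\ge(u/t_j)\,y_z(t_j)$ for $z<j$, with equality for $z=j$. Hence $\ip{G^j-G^{j-1}}{y(u)}\le0$, and the clock term is strictly negative.

For $\mu>0$, let $\varphi$ be the smoothed positive part given by $\varphi(0)=0$ and $\varphi'(u)=\min\{1,u_+/\mu\}$. Define
\[
H(y)=\ip{g^0}{y}+\sum_{j=1}^J\varphi(\sigma_j(y)),\qquad \phi(y)=c\,\varphi(H(y)).
\]
The function $\phi$ is convex and nonnegative, and $\phi(0)=0$. As $\mu\to0$, its gradient is bounded and $O(1/\mu)$-Lipschitz.

Say that $y$ is in \emph{stage} $j$ if $H(y)\ge\mu$, $\sigma_i(y)\ge\mu$ for $i<j$, $\sigma_i(y)\le0$ for $i>j$, and (when $j\ge1$) $\sigma_j(y)>0$. In that case $\nabla\phi(y)=cg$, where $g=g^0$ if $j=0$, and otherwise
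\begin{equation}\label{eq:g}
g=(1-\lambda)g^{j-1}+\lambda g^j,\qquad\lambda=\varphi'(\sigma_j(y)).
\end{equation}

\paragraph{Step 3: Detecting positive partial derivatives.}
Choose unit vectors $w_0,\dots,w_J$ with $\ip{w_i}{w_j}=q^{-|i-j|}$. They exist because this matrix is the covariance of a stationary autoregressive sequence. For $z\in\Z$, define a linear map $V_z$ by
\[
V_zG^j=\sqrt2\,q\,G^j_z\,w_j\quad(z\le j),\qquad V_zG^j=0\quad(z>j),
\]
and let it vanish on the orthogonal complement of the vectors $G^j$. By \eqref{eq:sums} and \eqref{eq:gram}, for $i\le j$,
\[
\sum_z\ip{V_zG^i}{V_zG^j}=2q^2\vartheta^2q^{-(p+1)j}=\gamma'\ip{G^i}{G^j}.
\]
So the maps are well defined, and
\begin{equation}\label{eq:V}
\sum_z|V_zy|^2\le\gamma'|y|^2\qquad\text{for all }y\in\R^\Z.
\end{equation}

\begin{lemma}\label{lem:margin}
There is $\nu>0$, independent of $\mu$, such that the vector $g$ of any point in stage $j$ satisfies the following.
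\begin{itemize}
\item[(i)] If $z>j$, then $V_zg=0$, $g_z<0$ and $g_z^2\ge\nu$.
\item[(ii)] If $z<j$, or if $z=j$ and $g_j\ge0$, then $\frac12|V_zg|^2-g_z^2\ge\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions. If $z<j$, then $\ip{w_{j-1}}{w_j}=1/q$ gives $\frac12|V_zg|^2\ge qg_z^2$, and $g_z\ge G^j_z>0$. If $z=j$, then $\frac12|V_jg|^2=q^2(\lambda G^j_j)^2$, with $\lambda=1$ when $j=0$. For $j\ge1$, the condition $g_j\ge0$ implies $0\le g_j\le\lambda G^j_j$ and $\lambda\ge b_j/(b_j+G^j_j)$.
\end{proof}

\paragraph{Step 4: The instance.}
Let $R$ be a large perfect square, $M=R^{3/2}$ and $\mu=R^{-3/4}$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with $p,q,c,J,\zeta$ fixed. Let
\[
\Omega=\{1,\dots,R\}\times\{\pm1,\dots,\pm M\}^\Z,\qquad\text{with elements }s=(s_\circ,(s_z)_{z\in\Z}).
\]
The coordinates of the problem are indexed by $\Z\times\Omega$, so a point is a map $x:\Omega\to\R^\Z$. Take $B_i=1$ and $v_i=1/|\Omega|$. Then $\|x\|_v^2$ is the average of $|x(s)|^2$ over $\Omega$.

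Let $\bar x\in\R^\Z$ be the average of $x$. Let $A_{z,m}x$ be its average over the \emph{slice} $\{s:s_z=m\}$, and put $d_{z,m}(x)=A_{z,m}x-A_{z,-m}x$. The objective is
\[
f(x)=\phi(\bar x)+Q(x),\qquad Q(x)=\frac1{2R}\sum_{z\in\Z}\sum_{m=1}^M|V_zd_{z,m}(x)|^2.
\]
It is smooth and convex, and attains its minimum value $0$ at $x_*=0$. We start from the constant map $x_0\equiv y(t_0)$. Then $r_0=r$, and $\xi_0\le\xi$ by \eqref{eq:gram} and \eqref{eq:sign}.

To sample, draw a \emph{type} $z\in\Z$ and labels $l\in\{1,\dots,R\}$ and $m\in\{\pm1,\dots,\pm M\}$, independently and uniformly. Set
\[
S=\{(z',s):z'\in\Z,\ s_z=m\}\ \cup\ \{(z,s):s_\circ=l,\ |s_z|\ne|m|\}.
\]
This sampling is uniform, with $\alpha=\frac1{2M}+\frac{1-1/M}{ZR}\ge\frac1{ZR}$. We call $(z,|m|)$ the \emph{drawn pair}.

In each component $z'$, the set $S$ covers at most a fraction $2/R$ of $\Omega$. The same is true within every slice other than the two slices of the drawn pair.

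\begin{lemma}
For large $R$, the function $f$ admits an ESO with parameter $\gamma v$.
\end{lemma}

\begin{proof}
For arbitrary $x$ and $h$,
\[
f(x+h_{[S]})-f(x)-\ip{\nabla f(x)}{h_{[S]}}\le O(1/\mu)\,|\overline{h_{[S]}}|^2+Q(h_{[S]}).
\]
By Cauchy--Schwarz, $|\overline{h_{[S]}}|^2\le\frac2R\|h_{[S]}\|_v^2$. The same estimate within slices shows that the terms of $Q(h_{[S]})$ other than that of the drawn pair sum to at most $\frac{4ZM}{R^2}\|h_{[S]}\|_v^2$. These two contributions have expectation $o(1)\,\alpha\|h\|_v^2$.

The drawn pair contributes $\frac1{2R}|V_zA_{z,m}h|^2$. By Jensen's inequality and \eqref{eq:V}, its expectation is at most
\[
\frac1{2RZ}\cdot\frac1{|\Omega|}\sum_{s\in\Omega}\sum_{z\in\Z}|V_zh(s)|^2\le\frac{\alpha\gamma'}2\|h\|_v^2.
\]
The claim follows because $\gamma'<\gamma$.
\end{proof}

\paragraph{Step 5: One iteration.}
Call a pair $(z,m)$, $m>0$, \emph{loaded} if its term in $Q(x)$ is nonzero.

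\begin{lemma}\label{lem:iter}
Let $\nabla\phi(\bar x)=cg$, and suppose that the drawn pair is not loaded. For large $R$, the trial point $x'=x+h(x)_{[S]}$ satisfies
\begin{align}
\bar x'-\bar x&=-\frac{c}{2M}\,g-\frac{c\,(1-1/M)}R\,g_ze_z,\label{eq:move}\\
R\big(f(x')-f(x)\big)&=c^2\big(\tfrac12|V_zg|^2-g_z^2\big)+O\big(R^{-1/4}+R^{1/2}Q(x)\big).\label{eq:change}
\end{align}
The term of the drawn pair in $Q$ becomes $c^2|V_zg|^2/(2R)$, and no other term increases.
\end{lemma}

\begin{proof}
The vector $h=h(x)$ is minus the gradient of $f$ with respect to $\ip{\cdot}{\cdot}_v$. Explicitly,
\[
h(s)=-cg-\sum_{z'\in\Z}\chi_{z'}(s_{z'}),\qquad \chi_{z'}(m')=\frac{2M}R\,V_{z'}^TV_{z'}\,d_{z',m'}(x).
\]
Each $\chi_{z'}$ is odd, and $\chi_z(\pm m)=0$ by hypothesis. The set $S$ is invariant under $s_{z'}\mapsto-s_{z'}$ for $z'\ne z$. It is also invariant under $s_z\mapsto-s_z$ wherever $|s_z|\ne|m|$.

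Consequently, the restriction of $\chi_{z'}(s_{z'})$ to $S$ averages to zero over $\Omega$, and over every slice defined by an index other than $z'$. This proves \eqref{eq:move}, and shows that $d_{z,m}$ changes by $-cg$.

For any other pair $(z',m')$, the constant $-cg$ moves both slice averages equally. So $d_{z',m'}$ changes by $-2\Pi\chi_{z'}(m')$. Here the diagonal matrix $\Pi$ lists the fractions of the slice covered by $S$ in each component, so its entries lie in $[0,2/R]$. Thus $V_{z'}d_{z',m'}$ is multiplied by the symmetric matrix $I-\frac{4M}RV_{z'}\Pi V_{z'}^T$, whose eigenvalues lie in $[1-8R^{-1/2},1]$. These terms of $Q$ therefore do not increase, and together they decrease by $O(R^{-1/2}Q(x))$.

Finally, by \eqref{eq:move}, the value of $\phi$ changes by $-c^2g_z^2/R+O\big(1/M+1/(\mu R^2)\big)$. Adding the three contributions gives \eqref{eq:change}.
\end{proof}

\paragraph{Step 6: The trajectory.}
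Put $u_k=t_0+ck/(ZR)$, and consider the first $\lceil ZRt_J/c\rceil=O(R)$ iterations. With probability $1-o(1)$, both of the following hold.
\begin{itemize}
\item[(E1)] For every $L$, each type is drawn $L/Z\pm\sqrt L\log R$ times in any $L$ consecutive iterations.
\item[(E2)] No iteration that begins with at most $R^{1/3}$ loaded pairs draws a loaded pair.
\end{itemize}
For (E1), use Hoeffding's inequality and a union bound. Event (E2) fails with probability $O(R\cdot R^{1/3}/M)=O(R^{-1/6})$. We assume both events from now on.

Suppose that $\bar x_k$ is in stage $j$, and that at most $R^{1/3}$ pairs are loaded, each contributing $O(1/R)$ to $Q$. Then the error in \eqref{eq:change} is $o(1)$, and Lemmas \ref{lem:margin} and \ref{lem:iter} give two rules.
\begin{itemize}
\item[(R1)] A step of type $z>j$ is accepted and loads no pair. A step of type $z<j$ is rejected. A step of type $j$ is rejected if $g_j\ge0$. Otherwise it loads at most one pair, with contribution $O(1/R)$.
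\item[(R2)] An accepted step decreases none of $\sigma_1,\dots,\sigma_j$. A step of the clock type increases each of them by at least $c\zeta^2/(2R)$.
\end{itemize}
To verify (R2), let $1\le i\le j$. An accepted step has $z\ge j$ and $g_z<0$, and entry $z$ of $g^i-g^{i-1}$ is nonnegative. For the clock type this entry is $\zeta$, and $g_z\le-\zeta$. Moreover, $\ip{g^i-g^{i-1}}{g}\le0$ by \eqref{eq:gram} and \eqref{eq:g}. So both terms of \eqref{eq:move} contribute nonnegatively to $\sigma_i$.

We now show by induction on $j=0,\dots,J$ that there is an iteration $k_j$ at which $\bar x$ is in stage $j$,
\[
u_{k_j}=t_j+o(1),\qquad \bar x_{k_j}=y(t_j)+o(1),
\]
and $O(R^{1/4})$ pairs are loaded, each contributing $O(1/R)$. For $j=0$, take $k_0=0$.

Assume the claim for some $j<J$. If $j\ge1$, then (R2) and (E1) show that $\sigma_j\ge\mu$ after $O(\mu R)=O(R^{1/4})$ further iterations. Meanwhile $\bar x$ moves by $o(1)$, so it remains in stage $j$ by (R2), \eqref{eq:positive} and \eqref{eq:sign}. At most $O(R^{1/4})$ more pairs become loaded.

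From then on, $g=g^j$ for as long as $\bar x$ stays in stage $j$. By (R1), exactly the types $z>j$ are accepted, and no further pair is loaded. Summing \eqref{eq:move} and using (E1), we obtain, uniformly in $k$,
\[
\bar x_k=y(t_j)+(u_k-t_j)\,(g^j)_-+o(1).
\]
Along this ray, $\sigma_{j+1}$ is affine in $u$, is negative at $t_j$, and vanishes at $t_{j+1}$. By \eqref{eq:sign} and \eqref{eq:positive}, the functions $\sigma_i$ with $i>j+1$ remain negative and $H$ remains bounded away from zero up to $t_{j+1}$, and hence slightly beyond it. So $\bar x$ leaves stage $j$ by entering stage $j+1$, and does so at time $t_{j+1}+o(1)$. This completes the induction.

Since $t_J>t_0+ct$ and $\alpha\ge1/(ZR)$, we have $k_J>t/\alpha$ for large $R$. The objective values are monotone. So \eqref{eq:positive} and the minimality of $J$ give, for all $k\le t/\alpha$,
\[
\xi_k\ge\phi(\bar x_{k_J})\ge\xi\,q^{-J-1}\ge\xi\,q^{-2}\Big(1+\frac{ct}{t_0}\Big)^{-1/p}.
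\]
By \eqref{eq:limits},
\[
\frac c{t_0}=\frac{\xi}{r^2}\cdot\frac{1+t_0^2}{t_0(\vartheta-t_0)}\longrightarrow\frac{2\xi}{(p-1)r^2}\qquad\text{as }q\downarrow1.
\]
Choosing $p$ close to $\kappa$, then $q$ close to $1$, and finally $R$ large proves Theorem \ref{thm:test}(ii).\qed

\section{Discussion}\label{sec:disc}

\subsection{Comparison of the complexity results}

Inequality \eqref{eq:EVI} gives $T(\epsilon)\le r_0^2/(2\epsilon)$. Hence, by Theorem \ref{thm:main}(ii) and Markov's inequality, with probability at least $1-\rho$,
\[
\alpha K(\epsilon)\le T(\epsilon/2)+\frac{2\xi_0}{\rho\epsilon}\le\frac{r_0^2}\epsilon+\frac{2\xi_0}{\rho\epsilon}.
\]
The levelset-free bound of \cite{TTR}, which holds for the last iterate, is $(r_0^2/2+\xi_0)/(\rho\epsilon)$ passes. For the first $\epsilon$-optimal iterate, the confidence level thus does not multiply the distance term. Whether $1/\rho$ can be replaced by $\log(1/\rho)$, as asked in \cite{TTR}, is a separate question that we do not treat.

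\subsection{Sharpness of the error terms}

\begin{example}[The order $t^{-1/2}$ in Theorem \ref{thm:main}(i)]
Let $f(x)=\sum_ix\ii$, let $\Psi$ be the indicator of the nonnegative orthant, and take $v_i=1$ and $x_0=(t,\dots,t)$. The flow reaches the solution at time $t$. After $t$ passes, the ratio of the two decreases is $\E[\min\{U,t\}]/t$, where $U$ is binomial with mean $t$ and variance $(1-\alpha)t$. For fixed $\alpha<1$ this is $1-\Theta(t^{-1/2})$.
\end{example}

\begin{example}[The term $\xi_0/\eta$ in Theorem \ref{thm:main}(ii)]
Run the serial method on $f(x)=\frac14(x^{(1)}+x^{(2)})^2+\frac\mu4(x^{(1)}-x^{(2)})^2$ with $v_i=(1+\mu)/2$ and $x_0=(1,1)$, so that $\xi_0=1$. The flow stays on the diagonal, and $T(\epsilon/2)=O(\log(1/\epsilon))$. The first step of PCDM gives $\xi_1=\mu/(1+\mu)$. Each later step multiplies the gap by $1$ or by $(\frac{1-\mu}{1+\mu})^2$. For $\mu=4\epsilon$, we get $K(\epsilon)=\Omega(1/\epsilon)$, which matches the order of the bound with $\eta=\epsilon/2$.
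\end{example}

\subsection{Scope of the monotonicity result}

Theorem \ref{thm:test} is consistent with the $O(1/\epsilon)$ bound of \cite{RT16}, whose constant involves the radius of the levelset. It shows that, once the test is used, this radius cannot be replaced by the initial distance.

The lower bound is a worst case over all uniform samplings that admit an ESO, which is the setting of \cite{RT16,TTR}. Its sampling and dimension depend on the horizon $t$. The upper bound covers $\tau$-nice samplings, but their exact exponent may be better, and we leave it open. We also do not analyze the weaker test of \cite{TTR}, which compares the trial value with $F(x_0)$.

\end{document}
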